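# The Exact Trade-Off Between Reliability and Worst-Case Error in Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandwidth selector may be asked to be safe at rough densities and reliable at smooth ones. We determine how far these demands can be met together. The setting is univariate density estimation with a kernel of order $p$ whose Fourier transform is less than one away from the origin and is $O(u^{-2})$. A selector has *guarantee* $\rho$ if its integrated squared error is asymptotically at most $\rho$ times the minimum over bandwidths, uniformly over densities with bounded height and $L_2$ norm bounded below. Let $\rho>1$, let $f$ have a square integrable $p$-th derivative, and let $h^*$ be its asymptotically optimal bandwidth. We prove that every selector with guarantee $\rho$ misses $h^*$ by more than a factor $e^{\varepsilon}$ with probability at least $\exp\{-[I(\rho,\varepsilon)+o(1)]/h^*\}$, where $I$ is given by an explicit variational problem. A selector built on a new biased cross-validation criterion attains this bound for all such $f$ and all $\varepsilon>0$ simultaneously. For the Gaussian and triweight kernels its exponent exceeds that of unbiased cross-validation at every tolerance, and that of Scott and Terrell's biased cross-validation at all sufficiently small tolerances.

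**Key Words:** Bandwidth selection; Cross-validation; Plug-in rules; Large deviations; Worst-case efficiency

## 1. Introduction

### 1.1. Motivation and Scope

The unbiased cross-validation (UCV) bandwidth of Rudemo (1982) and Bowman (1984) is asymptotically optimal for every bounded density (Stone 1984), but it is very noisy. Scott and Terrell (1986) showed that a biased criterion (BCV), designed for smooth densities, reduces its standard deviation by a factor of four or five. They judged selectors by *reliability*, which depends on the chance of falling within a fixed percentage of the optimal bandwidth. They noted a tension between "customized" and "generic" cross-validation, and pointed out that neither algorithm had been designed to maximize reliability.

Much later work has treated the two sides separately. It has produced faster rates under smoothness assumptions, and sharper oracle inequalities without them. Loader (1999) argued that the stability of the faster methods is bought by missing real features. The price has not been determined.

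We pose the question as an optimization over all selectors. Suppose that a loss of at most a factor $\rho$ is acceptable in the worst case. How reliable can a selector then be when the density is smooth, and which selector is best? We answer both questions for every $\rho>1$, measuring reliability by the exponential rate of the failure probability. Theorem 4.1 is the bound for all selectors. Theorem 4.2 shows that one rule attains it at every smooth density and every tolerance. That rule starts from a plug-in bandwidth and moves it only as far as a thresholded cross-validation curve requires.

Section 2 contains the definitions, Section 3 the algorithm, and Section 4 the main results. Related work and limitations are discussed in Section 5. Proofs are collected in Section 6.

We write $R(v)=\int v(x)^2dx$. The characteristic functions of densities $f$ and $g$ are $\varphi$ and $\psi$, and $\varphi_n$ is the empirical characteristic function. Integrals over a frequency $t$ or $u$ run over $(0,\infty)$ unless limits are shown. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$.

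### 1.2. Example

Take the Gaussian kernel. By Theorem 4.3, when $\varepsilon$ and $\rho-1$ are small, the best exponent is approximately

$$
I(\rho,\varepsilon)\approx\frac{\{\varepsilon+\sqrt{(\rho-1)/2}\,\}^2}{2\sigma^2},
$$

where $\sigma^2h^*$ is the asymptotic variance of $\tilde h_{UCV}/h^*$. At the tolerance $\varepsilon=0.1$, this leading term behaves as follows.

| Worst-case excess error $\rho-1$ | $\to0$ | 0.5% | 2% | 8% | 18% |
|---|---|---|---|---|---|
| Relative size of the exponent | 1 | 2.25 | 4 | 9 | 16 |

The first small concession in the worst case is the most valuable, because it enters through a square root. The last column corresponds to dividing $\sigma$ by four, which is about the gain Scott and Terrell found for BCV with this kernel.

## 2. Mean Integrated Squared Error, Guarantees, and Reliability

Let $X_1,\dots,X_n$ be independent with density $g$. Let $ISE(h)$ be the integrated squared error of $(nh)^{-1}\sum_iK\{(x-X_i)/h\}$, and let $M_g(h)$ be its expectation. We reserve $f$ for the smooth density at which reliability is measured. The following conditions are in force throughout, for an even integer $p\ge2$.

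**(C1)** $R(f^{(p)})=\pi^{-1}\int t^{2p}|\varphi(t)|^2dt<\infty$.

**(C2)** $K$ is symmetric and integrable. Its Fourier transform $k$ satisfies $k(u)<1$ for $u>0$, $1-k(u)\sim au^p$ as $u\to0$ for some $a>0$, and $k(u)=O(u^{-2})$ as $u\to\infty$.

Condition (C1) makes $f$ bounded and Lipschitz. Condition (C2) covers the Gaussian, Epanechnikov, biweight and triweight kernels, and the Gaussian-based kernels of higher order.

Put $G=(1-k)^2$ and $q(u)=\min(1,u^{-2})$. Then

$$
M_g(h)=\frac{R(K)}{nh}+\frac1\pi\int G(ht)|\psi(t)|^2dt-\frac1{\pi n}\int k(ht)^2|\psi(t)|^2dt, \tag{2.1}
$$

and (C2) gives

$$
G(u)\asymp\min(1,u^{2p}),\qquad |G-1|\le Cq,\qquad x\mapsto\log G(e^x)\ \text{ is uniformly continuous}. \tag{2.2}
$$

The asymptotically optimal bandwidth at $f$ is

$$
h^*=\left\{\frac{R(K)}{2pa^2R(f^{(p)})\,n}\right\}^{1/(2p+1)}. \tag{2.3}
$$

By dominated convergence,

$$
nh^*M_f(yh^*)\to m_0(y)\equiv R(K)\left(\frac1y+\frac{y^{2p}}{2p}\right).
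$$

Let $\mathcal D_B$ be the set of densities with $g\le B$ and $R(g)\ge1/B$. No smoothness is required, and every bounded density lies in some $\mathcal D_B$.

**Definition.** A selector $\tilde h$ has *guarantee* $\rho$ if, for every $B$ and every $\kappa>0$,

$$
\sup_{g\in\mathcal D_B}P_g\left\{ISE(\tilde h)>(\rho+\kappa)\inf_hISE(h)\right\}\to0. \tag{2.4}
$$

Its *reliability exponent* at $f$, for the tolerance $\varepsilon>0$, is

$$
e_n(\tilde h,\varepsilon)=-h^*\log P_f\{|\log(\tilde h/h^*)|>\varepsilon\}.
$$

Lemma 3.1 shows that replacing $ISE$ by $M_g$ in (2.4) gives the same notion of guarantee.

## 3. Cross-Validation Algorithms and Their Guarantees

### 3.1. Unbiased and Biased Cross-Validation

In the frequency domain, the criteria (3.11) and (3.17) of Scott and Terrell (1986) are

$$
UCV(h)=\frac{R(K)}{nh}+\frac1\pi\int\{G(ht)-1\}\{|\varphi_n(t)|^2-n^{-1}\}\,dt,
$$

$$
BCV(h)=\frac{R(K)}{nh}+\frac1\pi\int G_1(ht)\{|\varphi_n(t)|^2-n^{-1}\}\,dt,\qquad G_1(u)=a^2u^4k(u)^2.
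$$

Whenever BCV is discussed we add the following condition, which the Gaussian, biweight and triweight kernels satisfy.

**(C3)** $K\ge0$, $p=2$, and $k(u)=O(u^{-3})$.

The selector $\tilde h_{UCV}$ minimizes $UCV$ over $h>0$. Following Corollary 3.2 of Scott and Terrell, $\tilde h_{BCV}$ minimizes $BCV$ over $(0,bh^*]$ for a fixed $b>1$.

### 3.2. Thresholded Cross-Validation

Both criteria estimate the nonnegative spectrum $|\psi|^2$ by a quantity that is often negative. We instead average over narrow frequency bands and keep only the excess over the noise level.

Let $\tau=n^{1/(4p+2)}$, $\eta=1/\log n$ and $t_j=\tau(1+\eta)^j$. Define bands $B_0=(0,\tau]$ and $B_j=(t_{j-1},t_j]$ for $j\ge1$, with widths $b_j$. Let $N$ be the first index with $t_N\ge n^2$, so that $N=O(\log^2n)$. Put

$$
x_j=\frac1{b_j}\int_{B_j}n|\varphi_n(t)|^2dt,\qquad \hat s_j=(x_j-1-\eta)_+ .
$$

The *thresholded cross-validation* criterion is

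$$
TCV(h)=\frac{R(K)}{nh}+\frac1\pi\int_0^\tau G(ht)|\varphi_n(t)|^2dt+\frac1{\pi n}\sum_{j=1}^NG(ht_j)\,b_j\hat s_j. \tag{3.1}
$$

For $\rho>1$, the set of *acceptable* bandwidths is

$$
A_\rho=\{h:\ TCV(h)\le\rho\inf TCV\}.
$$

Let $\tilde h_P$ be the plug-in bandwidth obtained from (2.3) by replacing $R(f^{(p)})$ with

$$
\hat R=\frac1\pi\int_0^\tau t^{2p}|\varphi_n(t)|^2dt .
$$

Our selector $\tilde h_\rho$ is the point of $A_\rho$ nearest to $\tilde h_P$ on the logarithmic scale, the smaller one in case of a tie.

**Lemma 3.1.** *Assume (C2) and fix $B$. On events whose probabilities tend to one uniformly over $g\in\mathcal D_B$, the following hold uniformly in $h>0$ and in $g$:*

(a) $ISE(h)=\{1+o(1)\}M_g(h)$;

(b) $TCV(h)=\{1+o(1)\}M_g(h)-\Delta$, *where $\Delta\ge0$ does not depend on $h$;*

(c) $UCV(h)=\{1+o(1)\}M_g(h)-\Delta'$, *where $\Delta'$ does not depend on $h$;*

(d) *under (C3),* $BCV(h)=R(K)/(nh)+\pi^{-1}\int G_1(ht)|\psi(t)|^2dt+o\{M_g(h)\}$.

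Parts (a) and (c) are uniform versions of familiar facts (Stone 1984; Marron and Härdle 1986), and they show that $\tilde h_{UCV}$ has guarantee 1. What matters in (b) is the sign of $\Delta$. Spectral mass too faint to detect lowers the level of the curve, which can only make the acceptance rule more cautious.

**Theorem 3.1.** *Under (C2), for every $\rho>1$, any selector with values in $A_\rho$ has guarantee $\rho$. In particular, $\tilde h_\rho$ does.*

## 4. Optimal Reliability of Smoothing Parameters

### 4.1. The Exponent

For $0\le\theta<1/\max f$ and $s\ge0$, define

$$
\Lambda(\theta)=\int_{-\infty}^\infty\{-\log(1-\theta f(x))-\theta f(x)\}\,dx,\qquad J(s)=\frac1{2\pi}\sup_\theta\{\theta s-\Lambda(\theta)\}.
$$

For a nonnegative integrable function $S$ on $(0,\infty)$, put

$$
m_S(y)=m_0(y)+\frac1\pi\int G(yu)S(u)\,du,\qquad L(S)=\int J\{S(u)\}\,du.
$$

The function $m_S$ is the rescaled error curve of a density that resembles $f$ but has extra spectrum $S(h^*t)/n$. The number $L(S)$ measures how hard it is for a sample from $f$ to imitate that extra spectrum.

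Call $S$ *$(\rho,\varepsilon)$-feasible* if

$$
\min_{|\log y|\le\varepsilon}m_S(y)>\rho\min_{y>0}m_S(y).
$$

In words, every bandwidth within the tolerance would break the guarantee. Define

$$
I(\rho,\varepsilon)=\inf\{L(S):\ S\text{ is }(\rho,\varepsilon)\text{-feasible}\}. \tag{4.1}
$$

**Lemma 4.1.** *Fix $\varepsilon\ge0$. On $\rho>1$, the function $I(\rho,\varepsilon)$ is positive, finite and left-continuous, and $I(\rho,\varepsilon)/\rho$ is nondecreasing.*

### 4.2. The Trade-Off

**Theorem 4.1.** *Assume (C1) and (C2), and let $\rho>1$ and $\varepsilon>0$. Every selector $\tilde h$ with guarantee $\rho$ satisfies*

$$
\limsup_{n\to\infty}e_n(\tilde h,\varepsilon)\le I(\rho,\varepsilon).
$$

**Theorem 4.2.** *Assume (C1) and (C2), and let $\rho>1$. For every $\varepsilon>0$,*

$$
\lim_{n\to\infty}e_n(\tilde h_\rho,\varepsilon)=I(\rho,\varepsilon).
$$

*Moreover $e_n(\tilde h_P,\varepsilon)\to\infty$, and*

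$$
-h^*\log P_f(\tilde h_\rho\ne\tilde h_P)\to I(\rho,0)>0 .
$$

**Remarks.** A competitor in Theorem 4.1 may be designed with full knowledge of $f$ and $\varepsilon$. The selector $\tilde h_\rho$ uses neither, and still matches the best such competitor.

If $h^*=c_fn^{-1/(2p+1)}$, the sample size beyond which $\tilde h_\rho$ fails with probability at most $\beta$ is asymptotic to

$$
\{c_f\log(1/\beta)/I(\rho,\varepsilon)\}^{2p+1}\qquad(\beta\to0).
$$

No selector with the same guarantee needs asymptotically fewer observations.

The proof also shows that $A_\rho/h^*$ contains a fixed neighborhood of 1 with $P_f$-probability tending to one. Hence any selector with $\tilde h/h^*\to1$ in probability can be projected onto $A_\rho$. It keeps its limiting distribution at $f$ and acquires guarantee $\rho$.

### 4.3. Tight and Loose Guarantees

**Theorem 4.3.** *Assume (C1) and (C2).*

(a) *Suppose that $k$ is continuously differentiable and that $\chi(u)=uG'(u)$ is square integrable. With $\chi_\pm$ denoting its positive and negative parts, let*

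$$
\sigma_+^2=\frac{2R(f)\max\{\int\chi_+^2,\ \int\chi_-^2\}}{\pi(2p+1)^2R(K)^2}.
$$

*Then, as $\rho\downarrow1$ and $\varepsilon\to0$ in any manner,*

$$
I(\rho,\varepsilon)\sim\frac{\{\varepsilon+\sqrt{(\rho-1)/p}\,\}^2}{2\sigma_+^2}.
$$

(b) *For fixed $\varepsilon\ge0$, $I(\rho,\varepsilon)\asymp\rho^{1+1/(2p)}$ as $\rho\to\infty$.*

For $p=2$, replacing the maximum by $\int\chi^2$ gives the constant $\sigma^2$ of Section 1.2. By Plancherel's identity, this is the variance constant for UCV in Theorem 4.1 of Scott and Terrell. We have $\sigma_+=\sigma$ for the Gaussian kernel, and $\sigma_+<\sigma$ when $k$ is not monotone.

### 4.4. Comparison with Earlier Algorithms

**Corollary 4.1.** *Assume (C1) and (C2), and let $\rho>1$.*

(a) *For every $\varepsilon>0$, $\limsup_ne_n(\tilde h_{UCV},\varepsilon)<I(\rho,\varepsilon)$.*

(b) *Under (C3), $\limsup_ne_n(\tilde h_{BCV},\varepsilon)\to0$ as $\varepsilon\to0$. Hence $\tilde h_\rho$ has a strictly larger exponent than $\tilde h_{BCV}$ at all sufficiently small tolerances.*

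(c) *A selector whose exponent is unbounded in $n$, for one $f$ and one $\varepsilon$, has no finite guarantee. This applies to $\tilde h_P$.*

## 5. Related Work and Discussion

### 5.1. Related Work

Root-$n$ selectors for smooth densities were given by Hall, Sheather, Jones and Marron (1991) and by Chiu (1991). The plug-in rule $\tilde h_P$ is of Chiu's type. Hall and Marron (1991) and Fan and Marron (1992) proved lower bounds within smoothness classes. On the generic side, Dalelane (2005) and Lacour, Massart and Rivoirard (2017) proved oracle inequalities with leading constant close to one. Loader (1999) is closest in outlook to the present paper. We know of no earlier determination of the trade-off between the two sides.

Several ideas are borrowed. Optimizing at a favored model subject to a worst-case constraint goes back to Hodges and Lehmann (1952) and Bickel (1984). Thresholding band energies comes from blockwise Stein estimation (Cavalier and Tsybakov 2001; Rigollet 2006). The function $J$ is a rate function of the kind found for Gaussian quadratic forms by Bryc and Dembo (1997). Theorem 4.1 combines the change of measure of Bahadur (1960) with random perturbations of the kind used in minimax testing (Ingster and Suslina 2003). Lemma 6.2 uses a truncated form of Gaussian linearization (see Hsu, Kakade and Zhang 2012).

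### 5.2. Explanation and Limitations

A sample from $f$ occasionally carries too much energy at frequencies of order $1/h^*$. On the exponential scale, the probability of a given excess matches the difficulty of distinguishing $f$ from densities that really have that excess. A selector with a guarantee must therefore respond to it, but only when ignoring it would cost more than a factor $\rho$. A deficit of energy needs no response, since no density has a negative spectrum. The criterion (3.1) and the set $A_\rho$ implement these two observations.

The results concern exponents. Since $1/h^*$ grows slowly, they do not give numerical failure probabilities at moderate sample sizes, and $\tau$ and $\eta$ were chosen for convenience of proof. Attainment is proved for fixed $\rho>1$. Theorem 4.1 uses the uniformity in (2.4), and makes no claim about selectors whose guarantee holds only at each fixed density.

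## 6. Proofs of Results

Write $\lambda=1/h^*$, $R_K=R(K)$ and $E_\varepsilon=[e^{-\varepsilon},e^{\varepsilon}]$.

### 6.1. Proofs of Lemma 3.1 and Theorem 3.1

Let $g\in\mathcal D_B$. Since $|\psi|\le1$ and $\int|\psi|^2\ge\pi/B$, at least $2/B$ of this integral lies beyond $t=1/B$. The middle term of (2.1) is therefore at least $c\min(1,h^{2p})$. The last term is $O(1/n)$, so

$$
\inf_hM_g(h)\ge c\tau^2/n \tag{6.1}
$$

and the last term is negligible.

*Band averages.* Put $Z=\sqrt n(\varphi_n-\psi)$. Let $\alpha_j$, $\gamma_j$ and $z_j$ be the averages over $B_j$ of $n|\psi|^2$, $\operatorname{Re}(\sqrt n\,\bar\psi Z)$ and $|Z|^2$. Then $x_j=\alpha_j+2\gamma_j+z_j$.

Regard $Y=e^{itX_1}-\psi(t)$ as an element of $L_2(B_j)$, with the real part of the usual inner product. By Plancherel's identity and $g\le B$, its covariance operator $\Sigma$ has norm at most $C$. Its trace is $b_j-O(1)$, and $\operatorname{Var}\|Y\|^2=4\operatorname{Var}\langle Y,\psi\rangle\le C$. Thus

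$$
\operatorname{Var}(b_jz_j)\le2\operatorname{tr}\Sigma^2+n^{-1}\operatorname{Var}\|Y\|^2\le Cb_j.
$$

It follows that $E(z_j-1)^2\le C/b_j$. The norm bound also gives $E\gamma_j^2\le C\alpha_j/b_j$. Since $\sum_{j\ge1}b_j^{-1}\le C/(\tau\eta^2)$, Markov's inequality shows that, with probability tending to one uniformly in $g$,

$$
z_0\le\log n,\qquad |z_j-1|\le\eta/2,\qquad|\gamma_j|\le\eta\sqrt{\alpha_j}/2\qquad(j\ge1).
$$

We work on this event. It implies

$$
|x_j-1-\alpha_j|\le\eta(1+\alpha_j)\qquad(j\ge1). \tag{6.2}
$$

*Two reductions.* On $B_0$, the squared norm of $\varphi_n-\psi$ is at most $\tau n^{-1}\log n$. By (6.1) and the Cauchy–Schwarz inequality, we may replace $\varphi_n$ by $\psi$ there at a cost $o\{M_g(h)\}$. This applies to $ISE$ and to integrals weighted by $G$ or $G_1$. Terms of order $\tau/n$ are also negligible.

For $j\ge1$, let $\omega_j$ be the oscillation of $G(h\,\cdot)$ on $B_j$. By (2.2), $\omega_j\le o(1)G(ht_j)$ and $\omega_j\le Cq(ht_j)$. Together these give $\omega_j\le o(1)q(ht_j)^{3/4}$. Since $q^{3/4}$ is nonincreasing and integrable,

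$$
n^{-1}\sum_j\omega_jb_j(1+\alpha_j)=o\{M_g(h)\}.
$$

The same bound holds for the squared oscillation of $k=1-\sqrt G$. Under (C3) it holds for the oscillation of $G_1$, because $G_1\le Cq$ and $G_1/G$ has finite limits at $0$ and $\infty$. We may therefore evaluate all these multipliers at $ht_j$ throughout $B_j$.

*Parts (a), (c) and (d).* With $k_j=k(ht_j)$, the contribution of $B_j$ to $\pi n\,ISE$ is now

$$
b_j\{k_j^2z_j-2k_j(1-k_j)\gamma_j+(1-k_j)^2\alpha_j\}=\{1+O(\eta)\}\,b_j\{k_j^2+(1-k_j)^2\alpha_j\}.
$$

Summing gives (a). By (6.2), $x_j-1=\{1+O(\eta)\}\alpha_j+O(\eta)$. The last term contributes $O\{\eta/(nh)\}$ to either $UCV$ or $BCV$. The first term gives (c) and (d), with the $-1$ in $G-1$ producing a constant.

*Part (b).* Put $\hat s_j=0$ for $j>N$, where $\alpha_j\le\pi nB/b_j\le\eta$. For all $j\ge1$, (6.2) gives

$$
(1-\eta)\alpha_j-2\eta\le\hat s_j\le(1+\eta)\alpha_j.
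$$

Let $d_j=\{(1-\eta)\alpha_j-\hat s_j\}_+$. Then $\hat s_j=\{1+O(\eta)\}\alpha_j-d_j$ and $0\le d_j\le\min(2\eta,\alpha_j)$. With $\Delta=(\pi n)^{-1}\sum b_jd_j<\infty$, the bound $|G-1|\le Cq$ yields

$$
(\pi n)^{-1}\sum_jG(ht_j)b_jd_j=\Delta+O\{\eta/(nh)\}.
$$

This proves (b).

Finally, if $h\in A_\rho$, then (b) gives

$$
\{1+o(1)\}M_g(h)\le\rho\{1+o(1)\}\inf M_g-(\rho-1)\Delta .
$$

Since $\Delta\ge0$, Theorem 3.1 follows from (a). ∎

### 6.2. Proofs of Lemma 4.1 and Theorem 4.3

#### 6.2.1. Preliminary Bounds

We have $\Lambda(\theta)=\sum_{r\ge2}r^{-1}\theta^r\int f^r$. Since $f$ is Lipschitz and attains its maximum, $\Lambda'(\theta)=\int\theta f^2/(1-\theta f)$ increases from $0$ to $\infty$. The supremum defining $J(s)$ is thus attained at the solution $\theta(s)$ of $\Lambda'(\theta)=s$. The function $J$ is convex, strictly increasing and Lipschitz, and

$$
J(s)\sim\frac{s^2}{4\pi R(f)}\quad(s\to0),\qquad J(s)\asymp\min(s,s^2). \tag{6.3}
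$$

For $b\ge1$, the series gives $\Lambda(\theta/b)\le b^{-2}\Lambda(\theta)$. This implies the first inequality below, and convexity then gives the second for every $\kappa>0$:

$$
J(bs)\le b^2J(s),\qquad J(s+s')\le(1+\kappa)J(s)+(1+\kappa^{-1})J(s'). \tag{6.4}
$$

By (6.3), $s\le\kappa+C_\kappa J(s)$. Also $|G(yu)-G(u)|\le C\{q(yu)+q(u)\}$. After rescaling $\kappa$, we obtain for all $y,\kappa>0$

$$
|m_S(y)-m_S(1)-m_0(y)+m_0(1)|\le\kappa(1+y^{-1})+C_\kappa L(S). \tag{6.5}
$$

Note that $1+y^{-1}\le Cm_0(y)$. Hence, if $L(S)$ is bounded, the minimizers of $m_S$ lie in a fixed compact subset of $(0,\infty)$, and $m_S(1)-\min m_S$ is bounded. If $L(S)\to0$, the minimizers tend to 1.

#### 6.2.2. Size of the Exponent

Take $S=A\,1_{[1,2]}$ with $A\ge1$. Then $\min_{E_\varepsilon}m_S\ge cA$, $\min m_S\le CA^{1/(2p+1)}$ and $L(S)\le CA$. Hence $I(\rho,\varepsilon)\le C\rho^{1+1/(2p)}$.

Now let $S$ be feasible, with minimum value $\mu=m_S(\hat y)\ge m_0(1)$. By (6.5),

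$$
(\rho-1)\mu<m_S(1)-\mu\le C\kappa\mu+C_\kappa L(S).
$$

Taking $\kappa$ small proves that $I$ is positive. Taking $\kappa=1$ gives $L(S)\ge c\rho\mu$ for large $\rho$. By (2.2) and $R_K/\hat y\le\mu$,

$$
\rho\mu<m_S(1)\le C\max(1,\hat y^{-2p})\,\mu\le C\mu^{2p+1}.
$$

So $\mu\ge c\rho^{1/(2p)}$, which proves Theorem 4.3(b).

For $1<\rho'<\rho$, put $b=\rho'/\rho$. Then $b\,m_S\le m_{bS}\le m_S$, so $bS$ is $(\rho',\varepsilon)$-feasible whenever $S$ is $(\rho,\varepsilon)$-feasible. By convexity $L(bS)\le bL(S)$. Hence $I/\rho$ is nondecreasing.

#### 6.2.3. Left-Continuity

Let $1<\rho_i\uparrow\rho$, and let $S_i$ be $(\rho_i,\varepsilon)$-feasible with $L(S_i)\le r$. It suffices to show that $I(\rho,\varepsilon)\le r$.

Let $y_i$ minimize $m_{S_i}$. These points lie outside $E_\varepsilon$ and in a fixed compact set. The minimum values are bounded, because $(\rho_i-1)\min m_{S_i}\le m_{S_i}(1)-\min m_{S_i}\le C$. Consequently

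$$
m_{S_i}(y)-\rho\,m_{S_i}(y_i)\ge-o(1)\qquad\text{uniformly for }y\in E_\varepsilon. \tag{6.6}
$$

Fix $\kappa>0$.

Suppose first that $y_i>e^\varepsilon$. Let $S'=(1+\kappa)S_i$, so that $m_{S'}=(1+\kappa)m_{S_i}-\kappa m_0$. The maximum of $m_0$ on $E_\varepsilon$ is at $e^\varepsilon$, and is less than $m_0(y_i)$. By (6.6),

$$
m_{S'}(y)-\rho\,m_{S'}(y_i)\ge\kappa(\rho-1)m_0(1)-o(1)\qquad(y\in E_\varepsilon).
$$

Suppose next that $y_i<e^{-\varepsilon}$. Let $S^\circ$ be the multiple of $1_{(0,\delta]}$ for which $a^2\pi^{-1}\int u^{2p}S^\circ=R_K/(2p)$. Let $S'=(1+\kappa)S_i+\kappa S^\circ$. Then

$$
m_{S'}(y)=(1+\kappa)m_{S_i}(y)-\kappa\{R_K/y+d_\delta(y)\},
$$

where $d_\delta\to0$ uniformly on compact sets as $\delta\to0$. On $E_\varepsilon$ we have $\rho/y_i-1/y\ge\rho-1$. For a small $\delta$, chosen independently of $\kappa$ and $i$, it follows that

$$
m_{S'}(y)-\rho\,m_{S'}(y_i)\ge\kappa(\rho-1)R_K/2-o(1)\qquad(y\in E_\varepsilon).
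$$

In both cases $S'$ is $(\rho,\varepsilon)$-feasible for large $i$, and $L(S')\le(1+\kappa)^2r+C\kappa$. Letting $\kappa\to0$ completes the proof of Lemma 4.1. ∎

#### 6.2.4. Proof of Theorem 4.3(a)

Put $\zeta=\varepsilon+\sqrt{(\rho-1)/p}$, and consider any $S$ with $L(S)=O(\zeta^2)$. Fix $\kappa>0$ and let $S_1=S\,1\{S\le\kappa\}$. By (6.3), $\|S_1\|_2=O(\zeta)$ and $\|S-S_1\|_1=O(\zeta^2)$.

The difference $G(e^xu)-G(u)=\int_0^x\chi(e^zu)\,dz$ equals $x\chi+o(x)$ in $L_2$. It also tends to zero uniformly in $u$. Hence, as $x,\zeta\to0$,

$$
m_S(e^x)-m_S(1)=p\,m_0(1)x^2+\beta x+o(x^2+\zeta^2),\qquad\beta=\frac1\pi\int\chi S_1=O(\zeta).
$$

By Section 6.2.1, a minimizer $e^{\hat x}$ has $\hat x\to0$. Since $2p\,m_0(1)=(2p+1)R_K$, completing the square gives

$$
\hat x=-\frac{\beta}{(2p+1)R_K}+o(\zeta),\qquad m_S(e^x)-\min m_S=p\,m_0(1)(x-\hat x)^2+o(\zeta^2)\quad(|x|\le\varepsilon). \tag{6.7}
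$$

Let $\Gamma=\max(\|\chi_+\|_2,\|\chi_-\|_2)$. Choose a bounded, compactly supported $S_*\ge0$ with $|\int\chi S_*|=\pi(2p+1)R_K$ and with $\|S_*\|_2$ arbitrarily close to $\pi(2p+1)R_K/\Gamma$. For $S=(1+\kappa)\zeta S_*$ we have $|\hat x|\sim(1+\kappa)\zeta$ and $\min m_S=m_0(1)+O(\zeta)$. By (6.7), this $S$ is eventually feasible. Then (6.3) gives $\limsup I/\zeta^2\le1/(2\sigma_+^2)$ after letting $\kappa\to0$.

For the reverse inequality it now suffices to consider feasible $S$ with $L(S)=O(\zeta^2)$. Such an $S$ has $|\hat x|>\varepsilon$ and $\min m_S\ge m_0(1)$. Applying (6.7) at the nearer endpoint gives $|\hat x|\ge\zeta-o(\zeta)$. Since $S_1\ge0$, we have $\pi|\beta|\le\Gamma\|S_1\|_2$, so

$$
\|S_1\|_2\ge\{1-o(1)\}\,\pi(2p+1)R_K\,\zeta/\Gamma.
$$

Apply (6.3) and let $\kappa\to0$. ∎

### 6.3. Proof of Theorem 4.1

We construct random densities that have extra spectrum close to $S$ and whose mixture is hard to distinguish from $f$. Write $KL$ for Kullback–Leibler divergence.

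**Lemma 6.1.** *Let $S\ge0$ be integrable and let $\kappa>0$. There are a function $\tilde S\ge0$ with $\|\tilde S-S\|_1\le\kappa$, a constant $B$, and, for large $n$, random densities $g\in\mathcal D_B$ with the following properties.*

(i) *The marginal law $Q_n$ of a sample from $g$ satisfies $\limsup\lambda^{-1}KL(Q_n\,\|\,P_f)\le L(S)+\kappa$.*

(ii) *For $H=G$, and under (C3) for $H=G_1$,*

$$
\frac{nh^*}{\pi}\int H(yh^*t)|\psi(t)|^2dt\to\frac{R_Ky^{2p}}{2p}+\frac1\pi\int H(yu)\tilde S(u)\,du
$$

*in probability, uniformly for $y$ in compact subsets of $(0,\infty)$.*

*Proof.* Since $J$ is Lipschitz, we may assume that $S$ is a step function with bounded support. Put

$$
v(x,u)=\frac{\theta\{S(u)\}f(x)}{1-\theta\{S(u)\}f(x)}.
$$

Then $v\le Cf$, and direct substitution gives

$$
\int vf\,dx=S(u),\qquad\frac1{2\pi}\int\{v-\log(1+v)\}\,dx=J\{S(u)\}. \tag{6.8}
$$

Choose finitely many disjoint intervals $U_l$ of a common length $\ell$, with $f_l=\inf_{U_l}f>0$ and $\sup_{U_l}f\le(1+\kappa_1)f_l$. Choose them so that $\sum f_l1_{U_l}$ is close to $f$ in $L_1$. Define $v_l(u)$ as $v(x,u)$ with $f_l$ in place of $f(x)$. Then $\tilde S=\sum_l\ell f_lv_l$ can be made as close to $S$ in $L_1$ as we wish.

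On each $U_l$ take the functions $\sqrt{2/\ell}\cos\nu x$ and $\sqrt{2/\ell}\sin\nu x$, extended by zero. Here $\nu$ runs over the positive multiples of $2\pi/\ell$ with $S(\nu/\lambda)>0$. This gives $O(\lambda)$ orthonormal functions $e_i$, each with integral zero. Write $\nu_i$, $f_i$ and $v_i$ for the corresponding values of $\nu$, $f_l$ and $v_l(\nu/\lambda)$. For each $l$ there are asymptotically $\lambda\ell/\pi$ functions per unit length in $u=\nu/\lambda$.

Let $\xi_i$ be independent copies of a bounded variable with mean 0, variance 1, and differential entropy at least $\frac12\log(2\pi e)-\kappa_2$. A rescaled truncated normal variable will do. Set

$$
\beta_i=\sqrt{f_iv_i}\,\xi_i,\qquad d=\sum_i\beta_ie_i,\qquad g=f+n^{-1/2}d.
$$

On the intervals, $|g/f-1|=O(\lambda/\sqrt n)\to0$. So $g$ is a density in a fixed $\mathcal D_B$ for large $n$.

To prove (i), use the identity

$$
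KL(Q_n\,\|\,P_f)=E\{n\,KL(g\,\|\,f)\}-MI,
$$

where $MI$ is the mutual information between $(\beta_i)$ and the sample. The first term is

$$
\tfrac12\{1+o(1)\}E\int d^2/f\le\tfrac12\{1+o(1)\}\sum_iv_i.
$$

Given $g$, the statistic $n^{-1/2}\sum_m\{e_i(X_m)-\int e_if\}$ has mean $\beta_i$ and variance at most $(1+2\kappa_1)f_i$. A suitable multiple of it therefore estimates $\beta_i$ with mean squared error at most $f_iv_i/\{1+v_i/(1+2\kappa_1)\}$. The $\beta_i$ are independent, conditional entropy is subadditive, and the normal law maximizes entropy for a given second moment. Hence

$$
MI\ge\sum_i\left[\tfrac12\log\left(1+\frac{v_i}{1+2\kappa_1}\right)-\kappa_2\right]\ge\sum_i\left[\tfrac12\log(1+v_i)-\kappa_1v_i-\kappa_2\right].
$$

Since $v_l\le v$ on $U_l$, (6.8) gives

$$
\limsup\frac1{2\lambda}\sum_i\{v_i-\log(1+v_i)\}\le L(S).
$$

Also $\limsup\lambda^{-1}\sum v_i$ is bounded independently of the intervals, because $v\le Cf$. Choosing first $\kappa_1$, then the intervals, and then $\kappa_2$ proves (i).

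For (ii), let $T$ be the Fourier multiplier with symbol $H(yh^*|t|)$. The left side of (ii) equals

$$
\lambda^{-1}\{n\langle f,Tf\rangle+2\sqrt n\langle Tf,d\rangle+\langle d,Td\rangle\}.
$$

The first term tends to $R_Ky^{2p}/(2p)$ by dominated convergence. The second has mean zero and variance at most $C\lambda^{-2}n\|Tf\|^2=O(1/\lambda)$, since $H^2\le CG$. The third also has variance $O(1/\lambda)$, because $\langle d,Td\rangle$ is a quadratic form of bounded operator norm in $O(\lambda)$ bounded, independent, centered variables.

It remains to find the mean of the third term. As $H$ is bounded and uniformly continuous,

$$
\|Te_i-H(yh^*\nu_i)e_i\|^2\le C\int_{-\infty}^\infty\frac{|H(yh^*|\nu_i+s|)-H(yh^*\nu_i)|^2}{1+s^2}\,ds\to0
$$

uniformly in $i$. The mean is therefore $\lambda^{-1}\sum f_iv_iH(y\nu_i/\lambda)+o(1)$. This Riemann sum converges to $\pi^{-1}\int H(yu)\tilde S(u)\,du$.

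Uniformity in $y$ follows from the bound $|H(y'u)-H(yu)|\le o(1)G(yu)$ as $y'/y\to1$. ∎

Now let $S$ be feasible, and take $\kappa$ so small that $\tilde S$ is feasible too. By (ii), $nh^*M_g(yh^*)\to m_{\tilde S}(y)$ in probability, uniformly on compact sets. So for some $\kappa'>0$, with probability tending to one,

$$
\min_{y\in E_\varepsilon}M_g(yh^*)>(\rho+\kappa')\inf M_g.
$$

Let $F=\{\tilde h/h^*\notin E_\varepsilon\}$. The guarantee and Lemma 3.1(a) force $Q_n(F)\to1$. The data-processing inequality gives

$$
KL(Q_n\,\|\,P_f)\ge-Q_n(F)\log P_f(F)-\log2.
$$

Hence $\limsup e_n(\tilde h,\varepsilon)\le L(S)+\kappa$. Let $\kappa\to0$ and take the infimum over $S$. ∎

### 6.4. Proof of Theorem 4.2

In this section the sample comes from $f$. We use $Z$, $z_j$ and $\alpha_j$ from Section 6.1 with $g=f$.

#### 6.4.1. A Tail Inequality

**Lemma 6.2.** *Let $\delta=n^{-1/8}$. For all large $n$, whenever $w\ge0$, $(1+\delta)\sup w<1/\max f$, $\int w\le n^{1/4}$ and $0\le x\le n^{1/4}$,*

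$$
P\left\{\int w(|Z|^2-1)\,dt>x\right\}\le2e\exp\left[-\frac1{2\pi}\left\{x-\delta\int w\,dt-\int\Lambda\{(1+\delta)w\}\,dt\right\}\right].
$$

*Proof.* Let $Y_i=\sqrt{w/\pi}\,(e^{itX_i}-\varphi)$, regarded as elements of a real Hilbert space. Let $\Sigma$ be their covariance operator and put $\xi=n^{-1/2}\sum Y_i$. The event in question is $\|\xi\|>x_0$, where $x_0^2=(x+\int w)/\pi$.

The operator $\Sigma$ is dominated by the uncentered second moment operator. The latter has the same nonzero eigenvalues as $\sqrt f\,w(|D|)\sqrt f$ on $L_2(\mathbb R)$, where $D=-i\,d/dx$. The Kato–Seiler–Simon inequality (Simon 2005, Theorem 4.1) states that, for $s\ge2$, the Schatten $s$-norm of $F_1(x)F_2(D)$ is at most $(2\pi)^{-1/s}\|F_1\|_s\|F_2\|_s$. With $s=2r$ it gives

$$
\operatorname{tr}\Sigma^r\le\frac1\pi\int w^r\,dt\int_{-\infty}^\infty f^r\,dx\qquad(r=1,2,\dots). \tag{6.9}
$$

By projecting on the first $m$ eigenvectors of $\Sigma$ and letting $m\to\infty$, we may assume that the dimension is finite. None of the bounds below depends on $m$.

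For a vector $z$, put $U_z=\langle z,Y_1\rangle/\sqrt n$. Define the symmetric set

$$
\Omega=\left\{z:\ E\left[e^{2|U_z|}1\{|U_z|>\delta/2\}\right]\le1/n\right\}.
$$

Let $W$ be a standard normal vector independent of the sample, and set

$$
\Phi(v)=E\left[e^{\langle W,v\rangle}1\{W\in\Omega\}\right]=e^{\|v\|^2/2}\,P(W+v\in\Omega).
$$

Suppose that $\|v\|=x_0$. Both $x_0$ and $\|Y_1\|$ are at most $Cn^{1/8}$. Given $Y_1$, the variable $U_{W+v}$ is therefore normal with mean $O(n^{-1/4})$ and standard deviation $O(n^{-3/8})$. Hence

$$
E\left[e^{2|U_{W+v}|}1\{|U_{W+v}|>\delta/2\}\right]=o(1/n),
$$

and Markov's inequality gives $P(W+v\in\Omega)\ge1/2$. The function $\Phi$ is convex and even, so it is nondecreasing along rays. Thus

$$
\Phi(v)\ge\tfrac12e^{x_0^2/2}\qquad\text{whenever }\|v\|\ge x_0. \tag{6.10}
$$

For $z\in\Omega$, the inequality $e^U\le1+U+\frac12U^2e^{|U|}$ gives

$$
Ee^{U_z}\le1+\frac{(1+\delta)\langle z,\Sigma z\rangle}{2n}+\frac1n.
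$$

Raise this to the power $n$ and integrate over $z=W$. Expanding the log determinant and using (6.9), we get

$$
E\Phi(\xi)\le e\det\{1-(1+\delta)\Sigma\}^{-1/2}\le e\exp\left[\frac1{2\pi}\left\{(1+\delta)\int w+\int\Lambda\{(1+\delta)w\}\right\}\right].
$$

Markov's inequality and (6.10) finish the proof. ∎

#### 6.4.2. The Cost of the Observed Noise

Put $s_j=(z_j-1-\eta)_+$ and $V=\lambda^{-1}\sum_{j=0}^Nb_jJ(s_j)$.

**Lemma 6.3.** *For every $r>0$, $P(V\ge r)\le\exp\{-\lambda r+o(\lambda)\}$.*

*Proof.* Call a band *wide* if $b_j>\lambda\log^4n$. For such a band apply Lemma 6.2 with $w=b_j^{-1}\lambda(\log n)^2\,1_{B_j}$ and $x=\lambda\log n$. The integral of $\Lambda$ is $O(\lambda)$, so $P(s_j>0)\le\exp(-c\lambda\log n)$. We may therefore assume that $s_j=0$ on every wide band with $j\le N$. The other bands have total width $O(\lambda\log^6n)$.

Suppose that $V\ge r$. Then there are integers $0\le r_j\le b_jJ(s_j)$ with sum $\lceil\lambda r\rceil-N-1$. There are $e^{o(\lambda)}$ possible vectors $(r_j)$, so it suffices to treat one of them, vanishing on the wide bands.

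Define $s_j'$ by $b_jJ(s_j')=r_j$, and let $\theta_j=\theta(s_j')$. For $0<\kappa<1$ take

$$
w=(1-\kappa)\sum_j\theta_j1_{B_j},\qquad x=(1-\kappa)\sum_jb_j\theta_js_j'.
$$

Both $\int w$ and $x$ are $O(\lambda\log^6n)=o(n^{1/4})$. If $r_j\le b_jJ(s_j)$ for all $j$, then $z_j-1>s_j'$ whenever $\theta_j>0$. Hence $\int w(|Z|^2-1)>x$.

For large $n$ we have $(1+\delta)^2(1-\kappa)^2\le1-\kappa$, so

$$
\Lambda\{(1+\delta)(1-\kappa)\theta_j\}\le(1-\kappa)\Lambda(\theta_j).
$$

Lemma 6.2 now bounds the probability by $\exp\{-(1-\kappa)\sum r_j+o(\lambda)\}$. Let $\kappa\to0$. ∎

#### 6.4.3. The Criterion When the Cost Is Bounded

Fix $r>0$. All estimates in this subsection are uniform over samples with $V<r$.

Since $z_j\le2+s_j\le C\{1+J(s_j)\}$, we have

$$
\int_0^{t_j}|Z|^2dt\le C\lambda\qquad\text{whenever }t_j\le\lambda. \tag{6.11}
$$

In particular, $n^{-1}\int_0^\tau t^{2p}|Z|^2dt\le C\tau^{2p}\lambda/n\to0$. Thus

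$$
\hat R\to R(f^{(p)}),\qquad\tilde h_P/h^*\to1. \tag{6.12}
$$

Since $r$ is arbitrary, Lemma 6.3 gives $e_n(\tilde h_P,\varepsilon)\to\infty$.

By (C1), $n\int_{u\lambda}^\infty|\varphi|^2=o(\lambda)$ for every fixed $u>0$. Choose $u_n\to0$ so slowly that $u_n\lambda>2\tau$ and $n\int_{u_n\lambda/2}^\infty|\varphi|^2=o(\lambda)$. For $1\le j\le N$, call $B_j$ *high* if $t_j>u_n\lambda$, and *low* otherwise. Define $S(u)=\hat s_j$ when $\lambda u$ lies in a high band $B_j$, and $S(u)=0$ elsewhere.

From $x_j\le(\sqrt{z_j}+\sqrt{\alpha_j})^2$ we obtain

$$
\hat s_j\le s_j+2\sqrt{\alpha_j(2+s_j)}+\alpha_j\le(1+\kappa)s_j+3\sqrt{\alpha_j}+(1+\kappa^{-1})\alpha_j.
$$

By (6.3) and (6.4), $J(\hat s_j)\le(1+\kappa)^3J(s_j)+C_\kappa\alpha_j$. The sum of $b_j\alpha_j$ over the high bands is $o(\lambda)$, and $\kappa$ is arbitrary. Therefore

$$
L(S)\le r+o(1). \tag{6.13}
$$

Now consider $\hat m(y)=nh^*TCV(yh^*)$. Besides $R_K/y$, it has three parts.

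- By (2.2), the high bands contribute $\{1+o(1)\}\pi^{-1}\int G(yu)S(u)\,du$, uniformly in $y>0$.
- By $\hat s_j\le2\alpha_j+2z_j$ and (6.11), the low bands contribute at most $Cy^{2p}\{\int_\tau^\infty t^{2p}|\varphi|^2dt+u_n^{2p}\}=o(1)\,y^{2p}$.
- By (6.12) and $\tau/\lambda\to0$, the band $B_0$ contributes $\{1+o(1)\}R_Ky^{2p}/(2p)$, uniformly for $y\le y_0$, where $y_0$ is any fixed number.

Hence

$$
\hat m(y)=\{1+o(1)\}m_S(y)\qquad\text{uniformly for }0<y\le y_0. \tag{6.14}
$$

For $y>y_0\ge1$, the contribution of $B_0$ is at least $cy_0^{2p}$ by (2.2). That of the high bands is at least $\{1-o(1)\}m_S(1)-C$ by (6.5) and (6.13). The constants do not depend on $y_0$. Choosing $y_0>e^{\varepsilon+1}$ large enough, we conclude that

$$
\inf\hat m\ge\{1-o(1)\}\min m_S. \tag{6.15}
$$

#### 6.4.4. Completion of the Proof

Let $\varepsilon\ge0$ and $0<r<I(\rho,\varepsilon)$. By left-continuity, there is $\rho'\in(1,\rho)$ with $r<I(\rho',\varepsilon)$. Suppose that $V<r$ and $n$ is large. By (6.13), $S$ is not $(\rho',\varepsilon)$-feasible. So some $y\in E_\varepsilon$ satisfies $m_S(y)\le\rho'\min m_S$.

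By (2.2), the functions $x\mapsto\log m_S(e^x)$ are uniformly equicontinuous over all $S$. Together with (6.14) and (6.15), this gives a fixed $\gamma>0$ such that

$$
y'h^*\in A_\rho\qquad\text{whenever }|\log(y'/y)|\le\gamma.
$$

By (6.12), the logarithmic distance from $\tilde h_P$ to $A_\rho$ is at most $\{\varepsilon-\gamma+o(1)\}_+$. If $\varepsilon>0$, it follows that $|\log(\tilde h_\rho/h^*)|\le\varepsilon$. If $\varepsilon=0$, it follows that $\tilde h_\rho=\tilde h_P$. Lemma 6.3 therefore gives

$$
\liminf e_n(\tilde h_\rho,\varepsilon)\ge I(\rho,\varepsilon)\quad(\varepsilon>0),\qquad\liminf\{-h^*\log P_f(\tilde h_\rho\ne\tilde h_P)\}\ge I(\rho,0).
$$

Theorems 3.1 and 4.1 give the matching bound for the first limit. For the second, note that for every $\varepsilon>0$,

$$
P_f(\tilde h_\rho\ne\tilde h_P)\ge P_f(\tilde h_\rho/h^*\notin E_\varepsilon)-P_f(\tilde h_P/h^*\notin E_\varepsilon)=e^{-\lambda\{I(\rho,\varepsilon)+o(1)\}}.
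$$

Every $(\rho,0)$-feasible $S$ is $(\rho,\varepsilon)$-feasible for small $\varepsilon$. Hence $I(\rho,\varepsilon)\downarrow I(\rho,0)$ as $\varepsilon\downarrow0$, which completes the proof. ∎

### 6.5. Proof of Corollary 4.1

By Lemma 3.1, $\tilde h_{UCV}$ has guarantee $\rho'$ for every $\rho'\in(1,\rho)$. Theorem 4.1 and Lemma 4.1 bound its limiting exponent by $I(\rho',\varepsilon)\le(\rho'/\rho)I(\rho,\varepsilon)$. This proves (a). Part (c) follows from Theorem 4.1 and the finiteness of $I$.

For (b), note that $G_1$ is continuously differentiable and not constant. Choose a bounded interval $U$ with $\int_UuG_1'(u)\,du\ne0$, and let $S=s1_U$ with $s>0$. The function

$$
\Psi(y)=m_0(y)+\frac1\pi\int G_1(yu)S(u)\,du
$$

has $\Psi'(1)\ne0$. So there is $y'<b$ such that $\Psi(y')<\min_{E_\varepsilon}\Psi$ for all small $\varepsilon$. Fix such an $\varepsilon$. The inequality persists when $S$ is replaced by the function $\tilde S$ of Lemma 6.1, provided that $\kappa$ is small.

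Lemmas 3.1(d) and 6.1(ii) then give $Q_n(\tilde h_{BCV}/h^*\notin E_\varepsilon)\to1$. The change of measure at the end of Section 6.3 yields

$$
\limsup_ne_n(\tilde h_{BCV},\varepsilon)\le L(S)=|U|\,J(s).
$$

Let $\varepsilon\to0$ and then $s\to0$. Since $I(\rho,\varepsilon)\ge I(\rho,0)>0$, part (b) follows. ∎
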